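# Steady Growth or Bursts: The Tail Exponent of Large Non-Normal Kesten Processes with Ginibre Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Non-orthogonal eigenvectors have been proposed as a source of heavy tails in large multiplicative systems, but the resulting tail exponent has only been estimated heuristically. We study Kesten recursions driven by a fixed real $N\times N$ matrix $B$ plus Ginibre noise. We assume that the powers of $B$ decay at a uniform exponential rate, and that the noise strength and the mean-square stability margin stay bounded below. If $B$ is normal or satisfies a no-outlier condition, we prove that the tail exponent is $Na_*+o(N)$, where $a_*$ solves a variational problem over scalar growth histories. For normal $B$, and for non-normal $B$ close to the mean-square threshold, steady growth is optimal and $a_*$ reduces to an explicit resolvent formula. At fixed eigenvalues of $B$, non-normality strictly lowers $a_*$. It can also change the mechanism: for strongly coupled Jordan chains of length $n$, periodic bursts give an exponent asymptotically $n$ times smaller than steady growth.

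---

A contracting linear recursion with random coefficients typically has a stationary law with a power tail [1]. In one dimension, the exponent solves a scalar moment equation. In several dimensions, it is defined through an infinite product of non-commuting matrices and can rarely be computed.

Troude and Sornette [2] argued that large systems have their own route to such tails. Non-orthogonal eigenvectors amplify a perturbation for a short time, randomness returns it to an amplified direction, and the cycle repeats. Using norm bounds and a dominant-term approximation, they predicted that non-normality lowers the tail exponent. This leaves three questions. What is the exponent of a large non-normal system? Does non-normality always lower it? Can it change the way in which extreme events develop?

We answer these questions for the Ginibre ensemble with a stable mean, under the assumptions listed above. The main result is an asymptotically exact formula for the exponent (Theorem 2). We solve it for normal means (Theorem 3) and near the stability threshold (Theorem 5). It shows that a non-normal mean gives a heavier tail (Theorem 4), and that the optimal history can change from steady growth to bursts (Theorem 6). That change never occurs for a normal mean.

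Exact moment exponents are classical for rotation-invariant ensembles, where the problem becomes scalar [3–5]. In our model, this covers only scalar $B$. Drogin [6] computed the top Lyapunov exponent of large non-isotropic transfer matrices, and Ref. [7] treats near-critical products in fixed dimension. The tail problem here involves moments of order $N$, and we know of no earlier solution for a general mean. The role of transient gain and pseudospectra goes back to hydrodynamic stability [8,9]. Our proofs use Lagrange multipliers as in the spherical model [10], ideas from large deviations of Gaussian quadratic forms [11], and convex comparison of noise amplitudes [12]. The integral in our steady formula is the entropy functional of risk-sensitive control [13]. Time-dependent optimal fluctuations are known for currents in lattice gases [14].

***Kesten formalism.*** Consider

$$x_{t+1}=A_tx_t+\eta_t,\qquad A_t=B+\sigma G_t. \tag{1}$$

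Here $B$ is a real $N\times N$ matrix, $\sigma>0$, the entries of $G_t$ are $\mathcal N(0,1/N)$, and $\eta_t$ is a standard Gaussian vector. All these variables are independent. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. With $\Pi_t=A_t\cdots A_1$, set

$$\phi(p)=\lim_{t\to\infty}\frac1t\ln\mathbb E\|\Pi_t\|^p,\qquad k_j=\frac{\sigma^2}{N}\|B^{j-1}\|_F^2,\qquad m=\sum_{j\ge1}k_j .$$

Without additive noise, $\mathbb E|x_t|^2=|B^tx_0|^2+\sum_{j=1}^tk_j\mathbb E|x_{t-j}|^2$. Thus $m=1$ is the mean-square stability threshold. **We assume $m<1$ throughout.**

The convex function $\phi$ then has a unique positive zero $\alpha=\alpha(B)$. Since $A_t$ has a positive density and all moments, Kesten's theorem [1,15] applies: every nonzero linear projection of the stationary state has a tail asymptotic to a positive multiple of $u^{-\alpha}$.

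For limits $N\to\infty$, we let $B$ and $\sigma$ depend on $N$ and require

$$\|B^k\|\le K\varrho^k\quad(k\ge0), \tag{H1}$$

$$\sigma\ge\epsilon_0,\qquad m\le1-\epsilon_0, \tag{H2}$$

with fixed $K\ge1$, $0<\varrho<1$ and $\epsilon_0>0$. Any single pair $(B,\sigma)$ with $m<1$ satisfies both conditions for some constants. All proofs follow the references.

***Bounds from transient gain.*** We begin with an estimate valid in every dimension.

**Theorem 1.** *Let $m<1$ and $Q=\sum_{k\ge0}(B^k)^\top B^k$. Then*

$$2+\frac{(1-m)N}{\sigma^2\|Q\|}\ \le\ \alpha\ \le\ \frac{eN}{\sigma^2\max_{k\ge0}\|B^k\|^2}.$$

Both bounds divide the dimension by a measure of transient gain. Under (H1) and (H2), $\alpha$ is therefore of order $N$, however large the eigenvector condition number may be. At a fixed stability margin, a bounded exponent requires $\sigma^2\|Q\|$ of order $N$.

***From bounds to an exact formula.*** A *history* is a finite sequence $\mathbf r=(r_1,\dots,r_T)$ of positive growth factors. Associate with it the block lower-triangular matrix $\mathbf M$, of size $NT$, with blocks

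$$\mathbf M_{ts}=\frac{\sigma B^{t-s}}{r_s\cdots r_{t-1}},\qquad 1\le s\le t\le T. \tag{2}$$

Let $\mathbf M_t$ be its $t$-th block row, $H_t=\mathbf M_t^\top\mathbf M_t$, and $H_\theta=\sum_t\theta_tH_t$. Define

$$\mathcal L(\theta,\mathbf r)=\sum_t\theta_tr_t^2+\frac1N\ln\det(I-H_\theta),\qquad J(\mathbf r)=\max_{\theta\in[0,\infty)^T}\mathcal L(\theta,\mathbf r),$$

with $\mathcal L=-\infty$ unless $H_\theta\prec I$. The cost $J$ is nonnegative. Its least value per unit of logarithmic growth is

$$\boxed{\,a_*(B)=\inf_{T\ge1}\ \inf_{r_1\cdots r_T>1}\ \frac{J(\mathbf r)}{\sum_t\ln r_t^2}\,} \tag{3}$$

We also set

$$\Phi_T(a)=\sup_{\mathbf r}\Big[a\sum_{t=1}^T\ln r_t^2-J(\mathbf r)\Big],\qquad \psi(a)=\sup_T\frac{\Phi_T(a)}T .$$

Call a sequence $B_N$ *outlier-free* if the following holds for every fixed polynomial $P(B)=\sum_jC_j\otimes B^j$ with real square matrix coefficients. For each fixed $k$, the difference between the first and the $k$-th singular values of $P(B_N)$ tends to zero. Three families have this property.

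- **Repeated modules.** For $B_0\otimes I_n$ with $n\to\infty$, every singular value has multiplicity at least $n$.
- **Triangular Toeplitz matrices with a fixed polynomial symbol.** A nearly maximizing vector has arbitrarily many well-separated translates.
- **Fixed real polynomials in independent Ginibre matrices and their transposes.** Almost surely, strong convergence [16] places a positive fraction of the singular values near the largest.

**Theorem 2.** *Under (H1) and (H2), $\alpha\ge Na_*(B)-o(N)$. If in addition the matrices $B$ are normal, or form an outlier-free sequence, then*

$$\alpha=Na_*(B)+o(N),\qquad \frac2N\phi(aN)=\psi(a)+o(1)\quad\text{for each }a>0 .$$

Time tends to infinity before the dimension does. The theorem thus concerns the true tail exponent of each finite system.

***Normal mean: steady growth.*** Let $R(\zeta)=(\zeta I-B)^{-1}$. For a matrix function $X(\zeta)$, write

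$$\langle X\rangle_r=\frac1{2\pi N}\int_0^{2\pi}\operatorname{tr}X(re^{i\omega})\,d\omega .$$

Constant histories lead to the steady cost and the steady exponent

$$\mathcal I(r)=\max_u\Big\{\frac u{\sigma^2}+\big\langle\ln(I-uR^*R)\big\rangle_r\Big\},\qquad a_{\rm st}(B)=\min_{r>1}\frac{\mathcal I(r)}{\ln r^2}. \tag{4}$$

The range is $0\le u<\min_{|\zeta|=r}\|R(\zeta)\|^{-2}$. Equivalently, the closed $\sqrt u$-pseudospectrum of $B$ lies inside the circle of radius $r$.

**Theorem 3.** *If $m<1$, then $a_*(B)\le a_{\rm st}(B)$. Equality holds whenever $B$ is normal.*

For a normal matrix with eigenvalues $\lambda_i$, the average in (4) equals

$$\frac1N\sum_i\ln\frac{D_i+\sqrt{D_i^2-4r^2|\lambda_i|^2}}{2r^2},\qquad D_i=r^2+|\lambda_i|^2-u .$$

***Non-normal mean: heavier tails.*** Let $\Lambda$ be a real normal matrix with the same eigenvalues as $B$. The squared departure from normality is $\Delta(B)=\|B\|_F^2-\sum_i|\lambda_i|^2$. It vanishes exactly when $B$ is normal.

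**Theorem 4.** *Under (H1) and (H2), there is $c=c(K,\varrho,\epsilon_0)>0$ such that, at the same noise strength,*

$$a_*(B)\le a_*(\Lambda)-c\,\Delta(B)/N .$$

*For an outlier-free sequence, it follows that $\alpha(B)\le\alpha(\Lambda)-c\,\Delta(B)+o(N)$.*

This confirms, for the ensemble (1), the direction of the shift predicted in Ref. [2].

***The exponent near the stability threshold.*** Close to $m=1$, the steady formula is exact without any normality assumption.

**Theorem 5.** *There is $\delta_0=\delta_0(K,\varrho)>0$ such that (H1) and $0<\delta:=1-m\le\delta_0$ imply*

$$a_*(B)=a_{\rm st}(B)=\frac{2\sum_jjk_j}{\sigma^4\langle(R^*R)^2\rangle_1}\,\delta+O(\delta^2).$$

*The error constant depends only on $K$ and $\varrho$.*

The first equality holds on a whole interval of noise strengths. In the slope, the numerator measures the delay between injection and response. The denominator measures the fluctuations of that response.

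***Feed-forward chains: extremes built from bursts.*** Let $S_n$ be the nilpotent Jordan block of size $n\ge2$. For $0<s<1$ and $b>1$, take

$$B=bS_n\otimes I_{N/n},\qquad \sigma^2=ns\,b^{-2(n-1)}. \tag{5}$$

All eigenvalues of $B$ vanish, and $m\to s$ as $b\to\infty$. Neither $a_*$ nor $a_{\rm st}$ depends on $N$. Define

$$a_0(s)=\min_{v>1}\frac{v/s-1-\ln(v/s)}{\ln v}.$$

By Theorem 3, this is $a_*$ for $B=0$ and noise variance $s$.

**Theorem 6.** *For the ensemble (5), with $n$ and $s$ fixed,*

$$\lim_{b\to\infty}a_{\rm st}(B)=a_0(s),\qquad \lim_{b\to\infty}a_*(B)=\frac{a_0(s)}n .$$

The smaller value comes from a cycle of period $n$: one atypical injection, followed by $n-1$ steps of free amplification. Steady growth pays for an atypical injection at every step.

Now fix a large $b$ and vary $\sigma$. Steady growth is optimal near the threshold by Theorem 5, and strictly suboptimal at the value (5). The optimal history therefore changes with the noise strength. Theorem 3 excludes this for every normal mean. In this sense, the cycle of reinjection and amplification pictured in Ref. [2] is a separate mechanism.

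***Scope.*** Equation (1) is a time-discrete model of a polymer in a mean velocity gradient with isotropic Gaussian fluctuations. Theorem 1 applies to it in three dimensions, whereas Theorem 2 requires large $N$. Our comparison fixes the eigenvalues of the mean, while those of each $A_t$ fluctuate. For non-normal sequences with outliers, we prove only the lower bound in Theorem 2.

## Mathematical tools: Moments & Growth Histories

Constants $c,C>0$ may change from line to line. They depend on $B$ and $N$ only through the constants in (H1) and (H2). Unless another law is specified, $g$ and $g_t$ are standard Gaussian vectors. We write $m(r)=\sum_jk_jr^{-2j}$.

### A. Moment Inequalities and Proof of Theorem 1

#### 1. Upper bound on moments

For $s$ larger than the spectral radius of $B$, let

$$Q_s=\sum_{k\ge0}s^{-2k}(B^k)^\top B^k,\qquad |z|_s^2=z^\top Q_sz .$$

Then $|Bz|_s^2=s^2(|z|_s^2-|z|^2)$ and $\sigma^2\operatorname{tr}Q_s/N=s^2m(s)$. If $W$ is a Brownian motion and $p\ge2$, Itô's formula and Hölder's inequality give

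$$\frac d{dt}\big(\mathbb E|x+W_t|_s^p\big)^{2/p}\le\operatorname{tr}Q_s+(p-2)\|Q_s\| .$$

Since $A_tz$ has the law of $Bz+\sigma|z|g/\sqrt N$, it follows that

$$m(s)+\frac{(p-2)\sigma^2\|Q_s\|}{Ns^2}\le1\quad\Longrightarrow\quad\phi(p)\le p\ln s. \tag{6}$$

Taking $s$ slightly below $1$ gives $\phi(2)<0$. Taking $s=1$ gives the lower bound in Theorem 1. Under (H1) and (H2), we can choose a uniform $s<1$ with $m(s)\le1-\epsilon_0/2$ and $\|Q_s\|\le C$. Hence there is a uniform $a_->0$ such that, for large $N$,

$$\phi(a_-N)\le-cN. \tag{7}$$

#### 2. Reduction to a finite horizon

For $p\ge1$, define

$$f_t(z)=\mathbb E|\Pi_tz|^p,\qquad Z_T=\mathbb Ef_{T-1}(\sigma g/\sqrt N).$$

Each $f_t$ is even and convex, so $x\mapsto\mathbb Ef_{T-1}(x+vg)$ is minimal at $x=0$. Therefore $f_T(z)\ge Z_T|z|^p$. Iteration gives $Z_T\ge Z_1^T$ and $T\phi(p)\ge\ln Z_T$.

A scalar standard Gaussian has $p$-th absolute moment at least $(p/e)^{p/2}$. This follows by integrating $(\ln\Gamma)'(x+\tfrac12)\ge\ln x$. Projecting $g$ on the top right singular vector of $\Pi_{T-1}$ gives

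$$Z_T\ge\Big(\frac{\sigma^2p}{eN}\Big)^{p/2}\mathbb E\|\Pi_{T-1}\|^p. \tag{8}$$

By Jensen's inequality, the last expectation is at least $\|B^{T-1}\|^p$. Thus $\phi(p)>0$ whenever $\sigma^2p\|B^{T-1}\|^2>eN$. Such $p$ exceed $1$ because $m<1$. This completes the proof of Theorem 1. ∎

By submultiplicativity, the expectation in (8) is also at least $e^{(T-1)\phi(p)}$. The prefactor is at least $e^{-N/(2\sigma^2)}$. For $p=aN$, with $a$ in a compact subset of $(0,\infty)$, we have

$$\phi(p)\le\ln\mathbb E\big(K+|g|/\sqrt N\big)^p\le CN .$$

Consequently, with $C$ independent of $T$,

$$\frac{\ln Z_T}T\le\phi(aN)\le\frac{\ln Z_T+CN}T. \tag{9}$$

### B. The Probability of a History

For a positive definite matrix $\Sigma$ of size $NT$, set

$$\mathcal K(\Sigma)=\frac1N(\operatorname{tr}\Sigma-NT-\ln\det\Sigma).$$

If $H\prec I$, then

$$\mathcal K(\Sigma)\ge\frac1N\operatorname{tr}H\Sigma+\frac1N\ln\det(I-H), \tag{10}$$

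with equality at $\Sigma=(I-H)^{-1}$.

Call $\Sigma$ *feasible* if $\operatorname{tr}H_t\Sigma\ge Nr_t^2$ for every $t$. By (10), a feasible $\Sigma$ has $\mathcal K(\Sigma)\ge J(\mathbf r)$. At a maximizer $\theta\ge0$ of $\mathcal L$, the first-order conditions show that $(I-H_\theta)^{-1}$ is feasible and has cost exactly $J(\mathbf r)$.

**Lemma 1.** *Fix $T$ and $L$. Along a normal or outlier-free sequence satisfying (H1) and (H2), uniformly in $\mathbf r\in[1/L,L]^T$,*

$$\mathbb P\big(g^\top H_tg\ge Nr_t^2\text{ for all }t\big)\ge e^{-NJ(\mathbf r)/2-o(N)} .$$

*Proof.* We have $\|H_t\|\le C$ and $\operatorname{tr}H_t\ge\sigma^2N$. A bounded multiple of $I$ is therefore strictly feasible, and $J\le C$. It suffices to find a Gaussian law $\mathcal N(\mu,\Sigma)$ with

$$\|\Sigma\|=o(N),\qquad \operatorname{tr}H_t\Sigma+\mu^\top H_t\mu\ge Nr_t^2,\qquad \mathcal K(\Sigma)+\frac{|\mu|^2}N\le J+o(1). \tag{11}$$

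Indeed, the last condition implies $\operatorname{tr}\Sigma+|\mu|^2\le CN$. Each quadratic form then has variance $o(N^2)$. After dilating the law by $1+\varepsilon$, the event $E$ of the lemma has probability $1-o(1)$. The dilated law $\tilde{\mathbb P}$ has relative entropy $\mathrm{KL}\le\frac N2(J+C\varepsilon+o(1))$. The entropy inequality $-\ln\mathbb P(E)\le(\mathrm{KL}+\ln2)/\tilde{\mathbb P}(E)$ then proves the lemma as $\varepsilon\to0$.

*Outlier-free case.* We can write $H_\theta=P(B)^\top P(B)$, where $P$ ranges over a compact family of polynomials when $\sum_t\theta_t=1$. Also $\|H_\theta\|\ge\sigma^2\max_t\theta_t$. A finite net and a diagonal argument give $k=k_N\to\infty$, with $k\le N$, such that the top $k$ eigenvalues of $H_\theta$ are $(1-o(1))\|H_\theta\|$. This is uniform in $\mathbf r$ and $\theta\ge0$.

Put $U=N/\sqrt k$ and minimize $\mathcal K$ over feasible $\Sigma\preceq UI$. By convex duality and strict feasibility, the minimum is

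$$\sup_{\theta\ge0}\Big[\sum_t\theta_tr_t^2+\frac1N\operatorname{tr}\ell(H_\theta)\Big],\qquad \ell(x)=\min_{0<v\le U}(v-1-\ln v-vx).$$

On $[0,\infty)$, the function $\ell$ is decreasing and nonpositive. It equals $\ln(1-x)$ for $x\le1-1/U$, and it is always at most $-U(x-1)$. Moreover, $\sum_t\theta_tr_t^2\le C\|H_\theta\|$.

Fix $\varepsilon\in(0,1)$ and take $N$ large. If $\|H_\theta\|\ge1+\varepsilon$, the bracket is at most $\|H_\theta\|(C-c\varepsilon\sqrt k)<0$. Otherwise it is at most

$$\mathcal L\big(\theta/(1+2\varepsilon),\mathbf r\big)+C\varepsilon\le J+C\varepsilon .$$

Thus (11) holds with $\mu=0$.

*Normal case.* Write $B=O|B|$, with $O$ orthogonal and commuting with $|B|$. Rotating the $t$-th block by $O^{-t}$ and diagonalizing $|B|$ reduces the problem to $B=\operatorname{diag}(b_i)$, with $b_1\ge b_i\ge0$.

The optimal covariance $\Sigma^*=(I-H_\theta)^{-1}$ is a direct sum of $T\times T$ blocks indexed by $i$. Its trace is at most $CN$. Remove its large part $\Sigma'=(\Sigma^*-\sqrt N I)_+$, and set $\Sigma=\Sigma^*-\Sigma'$. Let $\mu$ be supported on the coordinate $i=1$, with

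$$\mu_s=\Big(\sum_i\Sigma'_{i,ss}\Big)^{1/2},\qquad s=1,\dots,T .$$

Then $|\mu|^2=\operatorname{tr}\Sigma'$. The entries of (2) are nonnegative and largest for $i=1$, so Cauchy–Schwarz gives $\mu^\top H_t\mu\ge\operatorname{tr}H_t\Sigma'$. The log-determinant decreases by at most $\operatorname{tr}\Sigma^*/\sqrt N=o(N)$. Hence (11) holds. ∎

### C. Proof of Theorem 2

Let $p=aN$, with $a$ in a compact subset of $(0,\infty)$. In the first three steps, $T$ is fixed and constants may depend on it. Define

$$z_1=\frac{\sigma g_1}{\sqrt N},\qquad z_{t+1}=Bz_t+\frac{\sigma|z_t|g_{t+1}}{\sqrt N},$$

so that $Z_T=\mathbb E|z_T|^p$.

#### 1. Lower bound on $Z_T$

Given $\mathbf r$, let $z'_t$ obey the same recursion, with the amplitude $|z'_t|$ replaced by $\min(|z'_t|,r_1\cdots r_t)$. For convex $f$, the quantity $\mathbb Ef(x+vg)$ is nondecreasing in $v\ge0$. Hence $f_{T-t}(z'_t)$ is a supermartingale, and $Z_T\ge\mathbb E|z'_T|^p$.

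On the event of Lemma 1, induction gives

$$z'_t=r_1\cdots r_{t-1}\,\mathbf M_tg/\sqrt N,\qquad |z'_t|\ge r_1\cdots r_t .$$

For normal or outlier-free sequences, we obtain, locally uniformly in $\mathbf r$,

$$\frac2N\ln Z_T\ge a\sum_t\ln r_t^2-J(\mathbf r)-o(1). \tag{12}$$

#### 2. Upper bound on $Z_T$

This step uses only (H1) and (H2). Let $J^-\ge J$ be the maximum of $\mathcal L$ over the larger set $\theta\in[-1,\infty)^T$. It is lower semicontinuous in $\mathbf r$.

Set $\hat r_1=|z_1|$ and $\hat r_t=|z_t|/|z_{t-1}|$. Then

$$Z_T=\mathbb E\prod_t\hat r_t^p,\qquad |\mathbf M_t(\hat{\mathbf r})g|^2=N\hat r_t^2,\qquad \hat r_t\le Y_t:=K+|g_t|/\sqrt N .$$

The event that some $\hat r_t<1/L$ or some $Y_t>L$ contributes at most

$$L^{-p}\,\mathbb E\prod_tY_t^{2p}\le L^{-p}e^{CN}.$$

Since $Z_T\ge Z_1^T\ge e^{-CN}$, this is at most $Z_T/2$ for a large constant $L$.

Cover $[1/L,L]^T$ by $O(N^T)$ cubes of side at most $1/N$. On the remaining event, if $\hat{\mathbf r}$ and $\mathbf r$ lie in the same cube, then

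$$|g^\top H_t(\mathbf r)g-Nr_t^2|\le C .$$

The conditions $\theta_t\ge-1$ and $H_\theta\prec I$ force $|\theta_t|\le C$. Since $\mathbb Ee^{g^\top H_\theta g/2}=\det(I-H_\theta)^{-1/2}$, Markov's inequality bounds the probability for that cube by $Ce^{-NJ^-(\mathbf r)/2}$. Summing over cubes gives

$$\frac2N\ln Z_T\le\max_{\mathbf r\in[1/L,L]^T}\Big[a\sum_t\ln r_t^2-J^-(\mathbf r)\Big]+o(1). \tag{13}$$

#### 3. Optimal histories

Replacing $B$ by $B\otimes I_n$ changes neither $J$, nor $J^-$, nor the constants in (H1) and (H2). Fix $B$ and apply (12) and (13) to this outlier-free sequence as $n\to\infty$. The maximum in (13) must be at least $\Phi_T(a)$. Since $J^-\ge J$, the two are equal.

Thus $\Phi_T(a)$ is attained at a history in $[1/L,L]^T$ for which $J=J^-$. We call such a history *optimal*. Its maximizing multiplier $\theta\ge0$ is an interior maximizer over $[-1,\infty)^T$, so $\nabla_\theta\mathcal L=0$. The covariance $\Sigma=(I-H_\theta)^{-1}$ therefore satisfies

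$$\Sigma\succeq I,\qquad \operatorname{tr}H_t\Sigma=Nr_t^2\ \text{ for all }t,\qquad \mathcal K(\Sigma)=J(\mathbf r). \tag{14}$$

The constant $L$ is uniform in $B$. For the original sequence, we conclude that $\frac2N\ln Z_T\le\Phi_T(a)+o(1)$, with equality in the normal and outlier-free cases.

#### 4. Infinite time and the zero of $\phi$

Apply (9) to $B\otimes I_n$. As $n\to\infty$, every limit point of the normalized moment exponent $2\phi(aNn)/(Nn)$ lies between $\Phi_T(a)/T$ and $(\Phi_T(a)+C)/T$, for every $T$. Hence this exponent converges to $\psi(a)$, and

$$0\le\psi(a)-\Phi_T(a)/T\le C/T, \tag{15}$$

with $C$ independent of $T$. For the original sequence, (9), (15) and Step 3 now give

$$\tfrac2N\phi(aN)\le\psi(a)+o(1),$$

with equality in the normal and outlier-free cases. These estimates are locally uniform in $a$.

By (3), $\psi(a)>0$ exactly when $a>a_*$. Histories of length one give $a_*\le C$, and (7) applied to $B\otimes I_n$ gives $\psi(a_-)\le-c$. Since $\psi$ is convex, $\psi(a_*)=0$ and

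$$\psi(a_*+\varepsilon)\ge c\varepsilon,\qquad \psi(a_*-\varepsilon)\le-c\varepsilon\quad\text{if }a_*-\varepsilon\ge a_- .$$

The second inequality gives $\alpha/N\ge a_*-\varepsilon$ for large $N$. If $a_*-\varepsilon<a_-$, the same conclusion follows from (7). In the normal and outlier-free cases, the first inequality gives $\alpha/N\le a_*+\varepsilon$. ∎

We record a consequence of (15), valid for any fixed $B$ with $m<1$:

$$\sup_T\Phi_T(a)<\infty\quad\Longrightarrow\quad a\le a_*(B). \tag{16}$$

### D. Steady Histories and Proofs of Theorems 3 and 4

#### 1. Elementary properties

Parseval's identity gives $\sigma^2\langle R^*R\rangle_r=m(r)$. With $d(r)=1-m(r)\ge1-m/r^2$, the objective in (4) is

$$\frac{u\,d(r)}{\sigma^2}-\sum_{j\ge2}\frac{u^j}j\big\langle(R^*R)^j\big\rangle_r. \tag{17}$$

It is strictly concave, with positive derivative at zero. Its derivative tends to $-\infty$ at the upper endpoint, because $\|R(re^{i\omega})\|^2$ is Lipschitz in $\omega$. The maximizer $u(r)$ is thus interior, and $\mathcal I$ is smooth by the implicit function theorem.

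For $r\ge1$, all singular values of $R$ lie between $c/r$ and $C/r$. The sum in (17) is therefore at least $cu^2/r^4$, and it is at most $Cu^2/r^4$ when $u\le cr^2$. It follows that

$$c\,d(r)^2r^2\le\mathcal I(r)\le C\,d(r)^2r^4,\qquad \sigma^2\mathcal I(r)\le u(r)\le C\,d(r)r^4. \tag{18}$$

These constants use only (H1) and a lower bound on $\sigma$. In particular, the minimum in (4) is attained at some $\bar r\in(1,C]$.

#### 2. The inequality $a_*\le a_{\rm st}$

Define $(\mathbf C\xi)_t=B\xi_{t-1}$, with indices modulo $T$, and

$$\mathbf M[y]=\sigma(I-\mathbf C\mathbf Y)^{-1},\qquad \mathbf Y=\operatorname{diag}(y_t)\otimes I. \tag{19}$$

Taking $y_t=1/r_t$ for $t<T$ and $y_T=0$ recovers (2). Taking every $y_t=1/r$ gives a block circulant matrix $\bar{\mathbf M}$. Its Fourier blocks are $\sigma re^{i\omega}R(re^{i\omega})$, with $\omega\in2\pi\mathbb Z/T$.

Fix $B$ and $r>1$, and put $\theta=u(r)/(\sigma^2r^2)$. Let $g$ be centered Gaussian with covariance

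$$(1+\varepsilon)(I-\theta\bar{\mathbf M}^\top\bar{\mathbf M})^{-1},$$

and set $\xi=\bar{\mathbf M}g$. The first-order condition for $u(r)$ and convergence of Riemann sums give $\mathbb E|\xi_t|^2/N\to(1+\varepsilon)r^2$, with the same value for every $t$. The cost of this covariance is $T(\mathcal I(r)+O(\varepsilon)+o(1))$.

Let $\mathbf M$ be the matrix (2) for the constant history, and set $g'=\mathbf M^{-1}\xi$. For large $T$, the covariance of $g'$ is feasible. The vector $g'$ differs from $g$ only in its first block, which is $\xi_1/\sigma$. The map $g\mapsto g'$ has determinant $\det(I-(B/r)^T)^{-1}\to1$. The cost therefore changes by $O(1)$ as $T\to\infty$. Hence

$$\limsup_{T\to\infty}\frac{J(r,\dots,r)}T\le\mathcal I(r),$$

which gives $a_*\le a_{\rm st}$.

#### 3. Equality for normal matrices

As in Lemma 1, we may take $B=\operatorname{diag}(b_i)$ with $0\le b_i<1$. Choose an optimal history for $a=a_{\rm st}$. Let $g$ have the covariance (14), and put $\xi=\mathbf Mg$. Write $\mathbb E\xi_{t,i}^2=r_t^2w_{t,i}$, so that $N^{-1}\sum_iw_{t,i}=1$. Let $\rho_{t,i}$ be the correlation of $\xi_{t-1,i}$ and $\xi_{t,i}$. We suppress the index $i$ inside sums.

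We have $\sigma g_t=\xi_t-B\xi_{t-1}/r_{t-1}$. The determinant of a Gaussian covariance is a product of successive conditional variances, and conditioning on fewer variables can only increase them. Thus $J(\mathbf r)\ge\sum_tc_t$, where

$$c_1=\frac{r_1^2}{\sigma^2}-1-\frac1N\sum_i\ln\frac{r_1^2w_1}{\sigma^2}$$

and, for $t\ge2$,

$$c_t=\frac1N\sum_i\Big[\frac{r_t^2w_t-2r_tb\rho_t\sqrt{w_tw_{t-1}}+b^2w_{t-1}}{\sigma^2}-1-\ln\frac{r_t^2w_t(1-\rho_t^2)}{\sigma^2}\Big].$$

Set

$$\bar w=\frac{w_t+w_{t-1}}2,\qquad P_t=\frac1{2N}\sum_i\Big(\frac{b^2w_t}{\sigma^2}+\ln w_t\Big).$$

Using $\sqrt{w_tw_{t-1}}\le\bar w$ and $\sum_i\bar w=\sum_iw_t$, we find $c_t\ge\bar c_t+P_{t-1}-P_t$, with

$$\bar c_t=\frac1N\sum_i\Big[\frac{\bar w(r_t^2-2r_tb|\rho_t|+b^2)}{\sigma^2}-1-\ln\frac{r_t^2\bar w(1-\rho_t^2)}{\sigma^2}\Big].$$

We claim that $\bar c_t\ge a\ln r_t^2$. Since $r^2-2rb|\rho|+b^2\ge r^2(1-\rho^2)$, we have $\bar c_t\ge0$. This settles the case $r_t\le1$.

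For $r=r_t>1$, define

$$h_i(\omega)=\frac{\sigma^2}{|1-b_ie^{-i\omega}/r|^2},\qquad F_i(\omega)=\frac{r^2\bar w_i(1-\rho_{t,i}^2)}{h_i(\omega)\,\big|1-|\rho_{t,i}|e^{-i\omega}\big|^2}.$$

The Poisson kernel and Jensen's formula show that the average of $F-1-\ln F$ over $i$ and $\omega$ is $\bar c_t$. The average of $hF$ is $r^2$. Averaging the inequality

$$F-1-\ln F\ge\theta hF+\ln(1-\theta h)$$

and maximizing over $\theta$ gives $\bar c_t\ge\mathcal I(r)\ge a\ln r^2$.

Finally, $\sum_i\ln w_{t,i}\le0$. Hence $P_T\le C$ and

$$c_1+P_1\ge\frac{r_1^2}{\sigma^2}-1-\ln\frac{r_1^2}{\sigma^2}\ge a\ln r_1^2-C .$$

Summation gives $\Phi_T(a_{\rm st})\le C$ for all $T$. By (16), Theorem 3 follows. ∎

#### 4. Comparison at fixed eigenvalues

Weyl's inequality [17] states that $\operatorname{tr}(X^*X)^j\ge\sum_i|\lambda_i(X)|^{2j}$ for every square matrix $X$ and $j\ge1$. In particular, $\Lambda$ satisfies (H2). It satisfies (H1) because its spectral radius is at most $\varrho$.

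Let $\bar r$ minimize (4) for $\Lambda$, and let $u$ be the maximizer for $B$ at this radius. The value $u$ is also allowed for $\Lambda$. By Weyl's inequality, every moment $\langle(R^*R)^j\rangle_{\bar r}$ is at least as large for $B$ as for $\Lambda$. For $j=1$, the difference is

$$\frac1N\sum_{k\ge0}\bar r^{-2k-2}\big(\|B^k\|_F^2-\|\Lambda^k\|_F^2\big)\ge\frac{\Delta(B)}{N\bar r^4}.$$

Expanding the logarithm gives

$$\mathcal I_B(\bar r)\le\mathcal I_\Lambda(\bar r)-\frac{u\,\Delta(B)}{N\bar r^4}.$$

By (18) and (H2), $u\ge c$ and $\bar r\le C$. Divide by $\ln\bar r^2$ and apply Theorem 3 to obtain the first assertion of Theorem 4. Theorem 2 gives the second. ∎

### E. Proof of Theorem 5

Take $\delta\le1/2$. Then (H1) gives $\sigma\ge c$. All constants in this section depend only on $K$ and $\varrho$.

#### 1. The steady optimizer

We have

$$\max(\delta,1-r^{-2})\le d(r)\le\delta+C(r-1).$$

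Testing $r=1+\delta$ in (18) gives $a_{\rm st}\le C\delta$. The lower bound in (18) then forces $c\delta\le\bar r-1\le C\delta$, and hence $u(\bar r)\le C\delta$. For $x=\ln r^2$ of order $\delta$, (17) yields

$$\mathcal I(r)=\frac{\big(\delta+x\sum_jjk_j\big)^2}{2\sigma^4\langle(R^*R)^2\rangle_1}+O(\delta^3).$$

Dividing by $x$ and minimizing proves the stated expansion of $a_{\rm st}$.

By Theorem 3 and (16), it remains to bound $\Phi_T(a)$ uniformly in $T$ for $a=a_{\rm st}$. Put

$$\bar\tau=\bar r^2,\qquad \bar y=\frac1{\bar r},\qquad \bar d=\bar\tau\,d(\bar r),\qquad \bar\theta=\frac{u(\bar r)}{\sigma^2\bar\tau}=O(\delta).$$

Take an optimal history. Write $\tau_t=r_t^2$, $q_t=\tau_1\cdots\tau_t$ and $q_0=1$. By (14), the quantity $d_t=\tau_t-N^{-1}\operatorname{tr}H_t$ is nonnegative. By (2),

$$q_t=E_t+d_tq_{t-1},\qquad E_t=\sum_{j=1}^tk_jq_{t-j}. \tag{20}$$

#### 2. An optimal history cannot decay quickly

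Let $\tilde k_j=\sum_{i\ge j}k_i$. Condition (H1) gives $k_j\le\tilde k_j\le Ck_j$. Set $V_t=\sum_{j=1}^t\tilde k_jq_{t-j}$. Since $E_t\le\min(q_t,V_t)$,

$$V_{t+1}=mq_t+V_t-E_t\ge mV_t .$$

Also $V_{s+1}\ge mq_s$ and $q_t\ge cV_t$. Therefore

$$q_t\ge c\,m^{t-s}q_s\qquad(s\le t). \tag{21}$$

This implies $\|\mathbf M_{ts}\|\le C(\varrho/\sqrt m)^{t-s}$. For small $\delta$, we obtain $\|\mathbf M\|\le C$, uniformly in $T$. We also have $\tau_t\ge k_1\ge c$.

#### 3. Deviations of $d_t$ control deviations of $\tau_t$

Consider the probability generating function

$$F(z)=\sum_jk_j(z/\bar\tau)^j+\bar d\,z/\bar\tau .$$

Its first coefficient is at least $c$, and its $j$-th coefficient is at most $C\varrho^{2j}$. For generating functions with these bounds, the quotients $(1-F(z))/(1-z)$ form a compact family of holomorphic functions on $|z|<\varrho^{-2}$. None vanishes on the closed unit disc. Thus

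$$\frac{1-z}{1-F(z)}=\sum_{j\ge0}v_jz^j,\qquad |v_j|\le C\kappa^j,$$

with a uniform $\kappa<1$. For $\tilde q_t=q_t/\bar\tau^t$, equation (20) gives

$$\tilde q_t-\tilde q_{t-1}=v_t+\frac1{\bar\tau}\sum_{j=0}^{t-1}v_j\,(d_{t-j}-\bar d)\,\tilde q_{t-j-1}.$$

Divide by $\tilde q_{t-1}$ and use (21). For small $\delta$, we have $\kappa\bar\tau/m\le\kappa_1$ with a uniform $\kappa_1<1$. Hence

$$|\tau_t-\bar\tau|\le C\kappa_1^t+C\sum_{j=0}^{t-1}\kappa_1^j|d_{t-j}-\bar d| .$$

The function $h(x)=x^2/(1+|x|)$ is convex and satisfies $h(Cx)\le C^2h(x)$ for $C\ge1$. Jensen's inequality gives

$$\sum_th(\tau_t-\bar\tau)\le C(1+\mathcal D),\qquad \mathcal D:=\sum_th(d_t-\bar d). \tag{22}$$

#### 4. A constant multiplier loses only $O(1+\delta\mathcal D)$

Use (19), and let $\bar{\mathbf M}$ be the circulant matrix at radius $\bar r$. For $\tau\ge c$, the function $y(\tau)=\tau^{-1/2}$ satisfies

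$$(y(\tau)-\bar y)^2+\big|y(\tau)-\bar y-y'(\bar\tau)(\tau-\bar\tau)\big|\le Ch(\tau-\bar\tau). \tag{23}$$

The exceptional value $y_T=0$ differs from $y(\tau_T)$ by $O(1)$. Thus $\mathbf X=\sigma^{-1}\mathbf C(\mathbf Y-\bar yI)$ satisfies $\|\mathbf X\|_F^2\le CN(1+\mathcal D)$. The resolvent identity gives

$$\mathbf M-\bar{\mathbf M}=\bar{\mathbf M}\mathbf X\mathbf M=\bar{\mathbf M}\mathbf X\bar{\mathbf M}+\bar{\mathbf M}\mathbf X\bar{\mathbf M}\mathbf X\mathbf M .$$

Both $\|\mathbf M-\bar{\mathbf M}\|_F^2$ and the trace norm of the last term are at most $CN(1+\mathcal D)$.

On the ball $\|\mathbf M\|\le C$, the function $\ln\det(I-\bar\theta\mathbf M^\top\mathbf M)$ has gradient of operator norm $O(\delta)$. Its Hessian is bounded by $C\delta\|\cdot\|_F^2$. In the Taylor expansion at $\bar{\mathbf M}$, cyclic symmetry gives every $y_t-\bar y$ the same linear coefficient. Replacing Riemann sums by integrals costs $O(1)$ in total. We obtain

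$$\mathcal L(\bar\theta\mathbf 1,\mathbf r)\ge T\mathcal I(\bar r)+\bar\theta\sum_t(\tau_t-\bar\tau)+\beta\sum_t(y_t-\bar y)-C\delta\mathcal D-C .$$

Here $\beta=O(\delta)$ is the derivative at $y=\bar y$ of

$$\frac1{2\pi N}\int_0^{2\pi}\ln\det\Big(I-\bar\theta\sigma^2\big|(I-ye^{-i\omega}B)^{-1}\big|^2\Big)\,d\omega,$$

where $|X|^2=X^*X$.

The function $\mathcal I(\sqrt\tau)-a\ln\tau$ attains its minimum, zero, at $\bar\tau$. Differentiating it there gives $\bar\theta+\beta y'(\bar\tau)=a/\bar\tau$. Combining this identity with (22), (23) and the concavity of the logarithm yields

$$\mathcal L(\bar\theta\mathbf 1,\mathbf r)\ge a\sum_t\ln\tau_t-C\delta\mathcal D-C. \tag{24}$$

#### 5. A varying multiplier gains a fixed multiple of $\mathcal D$

With $W=\mathbf M\mathbf M^\top$,

$$\partial_{\theta_t}\mathcal L(\bar\theta\mathbf 1,\mathbf r)=d_t-\frac{\bar\theta}N\operatorname{tr}\big[W^2(I-\bar\theta W)^{-1}\big]_{tt}.$$

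If $\mathbf M$ is replaced by $\bar{\mathbf M}$, the subtracted term equals $\bar d+O(\delta/T)$, by the first-order condition for $u(\bar r)$. The matrix in brackets is a Frobenius-Lipschitz function of $\mathbf M$ on the ball used above. Therefore

$$\partial_{\theta_t}\mathcal L(\bar\theta\mathbf 1,\mathbf r)=d_t-\bar d+e_t,\qquad \sum_te_t^2\le C\delta^2(1+\mathcal D).$$

Choose

$$\theta_t=\bar\theta+\varepsilon s_t,\qquad s_t=\frac{d_t-\bar d}{1+|d_t-\bar d|}.$$

Then $\sum_ts_t(d_t-\bar d)=\mathcal D$ and $\sum_ts_t^2\le\mathcal D$. For small $\varepsilon$ and $\delta$, we have $\theta_t\ge-1$ and $\|H_\theta\|\le1/2$. The second derivative of $\mathcal L$ along this segment is at least $-C\sum_ts_t^2$. Since $J=J^-$ for an optimal history, (24) gives

$$J(\mathbf r)\ge\mathcal L(\theta,\mathbf r)\ge a\sum_t\ln\tau_t+(\varepsilon-C\varepsilon^2-C\delta)\mathcal D-C .$$

Fix $\varepsilon$ small, and then choose $\delta_0$ so that the coefficient of $\mathcal D$ is nonnegative. We obtain $\Phi_T(a_{\rm st})\le C$ for every $T$. ∎

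### F. Proof of Theorem 6

Constants in this section do not depend on $b$. For each large $b$, the sequence (5) is outlier-free and satisfies (H1) and (H2). Hence $\alpha/N\to a_*$.

#### 1. The true exponent

Put $N'=N/n$ and $p=aN$. The variable $|\sigma B^{n-1}g|^2/N$ has the law of $s\chi^2_{N'}/N'$. Let $\mu_N$ be the $L^p$ norm of its square root. It does not depend on $b$. Laplace's method gives $\mu_N\to\mu$, where

$$2an\ln\mu=\sup_{v>0}\big[an\ln v-(v/s-1-\ln(v/s))\big].$$

Thus $\mu>1$ if $an>a_0(s)$, and $\mu<1$ if $0<an<a_0(s)$.

Jensen's inequality gives $Z_n\ge\mu_N^p$. Since $n\phi(p)\ge\ln Z_n$, we obtain $a_*\le a_0(s)/n$.

Conversely, let $0<an<a_0(s)$, and choose $\beta<1$ with $\beta^n>\mu$. Define the norm

$$\nu(z)=\Big(\sum_{k=0}^{n-1}\beta^{-kp}|B^kz|^p\Big)^{1/p}.$$

For $k<n-1$, the $L^p$ norm of $|B^kA_tz|$ is at most $|B^{k+1}z|+C|z|/b$. For $k=n-1$, it equals $\mu_N|z|$. For large $N$, Minkowski's inequality gives

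$$\big(\mathbb E\,\nu(A_tz)^p\big)^{1/p}\le(\beta+C/b)\,\nu(z).$$

For large $b$, this implies $\phi(p)<0$, and hence $a_*\ge a$. Therefore $a_*\to a_0(s)/n$.

#### 2. The steady exponent

We may compute with a single block $bS_n$. As $b\to\infty$, uniformly for $|\zeta|\ge1$,

$$\sigma R(\zeta)\to\sqrt{ns}\,\zeta^{-n}S_n^{n-1},\qquad \sigma\|R(\zeta)\|\le C/|\zeta| .$$

The limit has rank one. With $w=u/\sigma^2$ and $v=r^{2n}$, it follows that, locally uniformly for $r\ge1$,

$$\mathcal I(r)\to\max_{w\ge0}\Big[w+\frac1n\ln\Big(1-\frac{wns}v\Big)\Big]=\frac1n\Big(\frac vs-1-\ln\frac vs\Big).$$

This limit is positive at $r=1$. The norm bound also gives $\mathcal I(r)\ge cr^2-C$, uniformly in $b$. The minimizers in (4) therefore stay in a compact subset of $(1,\infty)$. Since $\ln r^2=(\ln v)/n$, we conclude that $a_{\rm st}\to a_0(s)$. ∎
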